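# Solving Integer Quadratic Programming with Bounded Coefficients, Treedepth and Objective Arity via Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Eiben, Ganian, Knop and Ordyniak that Integer Quadratic Programming is fixed-parameter tractable when parameterized jointly by the maximum coefficient, the treedepth of the primal graph, and the number of variables in the objective function. The original proof calls Lokshtanov's algorithm for instances with few variables and small coefficients. We replace that algorithm by a single substitution rule, which needs no linear algebra and also handles infeasible and unbounded instances. A separate short argument shows that the theorem remains true when the right-hand sides are not counted as coefficients.

## Introduction

Integer Quadratic Programming (IQP) asks for the maximum of a quadratic polynomial over the integer solutions of a system of linear inequalities. The problem is NP-hard, and so it is natural to ask which restrictions make it tractable. Eiben et al. (2019) studied this question by combining bounds on the numbers in an instance with bounds on how its variables interact. We revisit the first of their four algorithmic results (their Theorem 5): IQP is fixed-parameter tractable with respect to the combination of

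1. the **maximum coefficient**, taken over the constraints and the quadratic terms of the objective function;
2. the **treedepth** of the primal graph; and
3. the **arity** of the objective function.

Their proof shrinks the instance with the pruning procedure of Ganian and Ordyniak (2018) and passes the result to the algorithm of Lokshtanov (2015); see also Zemmer (2017). Most of the difficulty lies in this last step. Lokshtanov's algorithm maintains a growing system of equations, computes a short integer basis of its kernel, distinguishes deep from shallow optima, and tracks subdeterminants. Unboundedness requires a further argument.

Later work has improved the running time of this step. The algorithm of Ari and Hildebrand (2026) refines the same framework, and uses an Integer Linear Programming (ILP) solver and a separate unboundedness test. IQP is now also known to be polynomial-time solvable in every fixed dimension (see Del Pia (2026) and the references there), although it is W[1]-hard when parameterized by the dimension alone (Herrmann 2026).

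**Our Results.** We prove the theorem of Eiben et al. in full (Theorem 5), using nothing from the literature beyond depth-first search. The proof has two steps, which Table 1 compares with the earlier argument.

**Step 1: Few Variables.** Fix all variables but one, and suppose that the last one ranges over a finite interval. Its best value is an endpoint of the interval or the integer nearest to the vertex of a parabola. Each of these values is a rounded affine function of the other variables, and on a suitable residue class it is exactly affine. Substituting it gives an ordinary IQP instance with one variable fewer. To keep the intervals finite, we enclose the variables in a box whose radius is itself a variable, and we handle that variable last. This yields a new proof of Lokshtanov's theorem (Theorem 2) and is our main simplification.

That an optimum lies near a constraint or near a stationary point is also the starting point of Lokshtanov (2015), whose unboundedness test studies how optima vary with the right-hand side. Test terms and residue classes are classical tools of quantifier elimination (Cooper 1972; Williams 1976). Elimination has been used for optimization over the reals (Weispfenning 1997) and for integer linear-exponential programs (Hitarth, Mansutti, and Shabadi 2025). We are not aware of an earlier proof of Theorem 2 along these lines.

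**Step 2: Bounded Coefficients.** We reduce the number of variables by mapping identical parts of the instance onto one another. This idea is due to Ganian and Ordyniak (2018), and it parallels the bound on the cores of graphs of small treedepth (Nešetřil and Ossona de Mendez 2012). Our contribution here is only to carry it out in one induction, with no search for renamings and no optimal decomposition.

| Task | Earlier proof | This paper |
|---|---|---|
| Decomposition | Optimal treedepth decomposition | Depth-first search |
| Shrinking | Pruning with a search for renamings | One induction (Lemma 6) |
| Finite optimum | Kernel bases, deep and shallow optima | One substitution rule (Lemma 3) |
| Unboundedness | Separate analysis | One extra variable |

Table 1: The ingredients of the two proofs of Theorem 5.

After the proof is complete, we show that replacing Step 2 by a slightly longer argument allows arbitrary right-hand sides, with the other parameters unchanged (Theorem 7).

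## Preliminaries

### Integer Quadratic Programming

An instance $\mathbf I=(\mathcal F,\eta)$ consists of a finite set $\mathcal F$ of linear inequalities (*constraints*) and a polynomial $\eta$ of degree at most two, both with integer coefficients, over a set $X$ of variables. We allow a constant term in $\eta$ and constraints without variables. The set of variables occurring in $\eta$ is $\mathrm{var}(\eta)$. Numbers are written in binary, and $|\mathbf I|$ is the encoding length.

A *solution* is an assignment $X\to\mathbb Z$ that satisfies $\mathcal F$. Let $\mathrm{opt}(\mathbf I)\in\mathbb Z\cup\{\pm\infty\}$ be the supremum of $\eta$ over all solutions; an empty supremum or maximum is $-\infty$. A finite supremum is attained, since $\eta$ takes integer values. To *solve* $\mathbf I$ is to compute $\mathrm{opt}(\mathbf I)$ and, if it is finite, a solution of that value.

We use two measures of coefficient size:

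- $a(\mathbf I)$ is the least positive integer that bounds, in absolute value, all left-hand side coefficients in $\mathcal F$ and all coefficients of degree-two terms in $\eta$;
- $\ell(\mathbf I)$, the *maximum coefficient*, is the least positive integer that bounds these numbers as well as all right-hand sides.

As in Eiben et al. (2019, Example 1), the linear coefficients of $\eta$ are unrestricted. We assume neither convexity nor finite domains.

### Parameterized Complexity

A problem is *fixed-parameter tractable* with respect to a list of parameters if it can be solved in time $f\cdot|\mathbf I|^{\mathcal O(1)}$, where $f$ is a computable function of the parameters and the exponent is an absolute constant.

### Structural Parameters

The *primal graph* $P(\mathcal F)$ has vertex set $X$, and two variables are adjacent when some constraint contains both. An *elimination forest* of a graph is a rooted forest on its vertices such that every edge of the graph joins a vertex to one of its ancestors. Its *height* is the largest number of vertices on a root-to-leaf path. The *treedepth* $\mathrm{td}(\mathbf I)$ is the least height of an elimination forest of $P(\mathcal F)$. The following facts are standard.

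**Observation 1.** *Let $S\subseteq X$. A depth-first search forest of $P(\mathcal F)-S$ is an elimination forest of height less than $2^{\mathrm{td}(\mathbf I)}$. In any elimination forest of $P(\mathcal F)-S$, the variables of a constraint that are outside $S$ lie on one root-to-leaf path.*

*Proof.* Depth-first search in an undirected graph leaves no cross edges, and its root-to-leaf paths are paths of the graph. Given an elimination forest of height $d$, any path of the graph lies within one tree, and deleting the root of that tree leaves at most two subpaths. By induction on $d$, the path has at most $2^d-1$ vertices. The last claim holds because the variables of a constraint are pairwise adjacent. □

## Few Variables

The goal of this section is a direct proof of the following result, which Eiben et al. use as a black box. The tractability statement is due to Lokshtanov (2015) and Zemmer (2017).

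**Theorem 2.** *An IQP instance $\mathbf I$ with $n$ variables and $a=a(\mathbf I)$ can be solved in time $(2a)^{2^{\mathcal O(n)}}\cdot|\mathbf I|^{\mathcal O(1)}$.*

Call an instance with variables $x_0,\dots,x_n$ *anchored* if each value of $x_0$ is taken by only finitely many solutions. For an affine map $\varphi\colon\mathbb Z^n\to\mathbb Z^{n+1}$, let $\mathbf I_\varphi$ be the instance over $z=(z_0,\dots,z_{n-1})$ obtained by substituting $\varphi(z)$ for $(x_0,\dots,x_n)$ in all constraints and in $\eta$. Thus $z$ is a solution of $\mathbf I_\varphi$ exactly when $\varphi(z)$ is a solution of $\mathbf I$, and the two have the same value.

**Lemma 3.** *Let $\mathbf I=(\mathcal F,\eta)$ be an anchored instance with variables $x_0,\dots,x_n$, where $n\ge1$, and let $a=a(\mathbf I)$. One can list at most $(|\mathcal F|+1)(2a)^n$ affine maps $\varphi\colon\mathbb Z^n\to\mathbb Z^{n+1}$, each in polynomial time, such that:*

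1. *$\mathrm{opt}(\mathbf I)=\max_\varphi\mathrm{opt}(\mathbf I_\varphi)$;*
2. *every $\mathbf I_\varphi$ is anchored;*
3. *$a(\mathbf I_\varphi)\le10a^3$, and if $B\ge2$ bounds the absolute values of all numbers in $\mathbf I$, then $(nB)^{\mathcal O(1)}$ bounds those in $\varphi$ and $\mathbf I_\varphi$.*

*Proof.* Write $x=(x_0,\dots,x_{n-1})$, $y=x_n$ and
$$\eta=cy^2+(u\cdot x+d)\,y+\eta'(x).$$
We form at most $|\mathcal F|+1$ *candidates* for $y$:

- for each constraint $r\cdot x+py\le b$ with $p>0$, the upper bound $\lfloor(b-r\cdot x)/p\rfloor$;
- for each constraint $r\cdot x-py\le b$ with $p>0$, the lower bound $\lfloor(r\cdot x-b+p-1)/p\rfloor$;
- if $c<0$, the value $\lfloor(u\cdot x+d+|c|)/(2|c|)\rfloor$, which is an integer nearest to the vertex of the parabola $y\mapsto\eta(x,y)$.

Fix an $x$ that extends to a solution. Since $\mathbf I$ is anchored, the feasible values of $y$ form a finite interval of integers, and its two endpoints are candidates. If $c\ge0$, then $\eta(x,\cdot)$ is convex and one of the endpoints is a best value. If $c<0$, then the vertex candidate is best when it lies in the interval, and otherwise the endpoint closer to it is best. Hence every solution can be turned into one of at least the same value by replacing $y$ with a candidate.

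Each candidate has the form $\lfloor(w\cdot x+e)/m\rfloor$ with integer data, $1\le m\le2a$ and $\|w\|_\infty\le a$. Every $x\in\mathbb Z^n$ can be written as $mz+\rho$ with $\rho\in\{0,\dots,m-1\}^n$, and then the pair consisting of $x$ and the candidate equals
$$\varphi(z)=\Bigl(mz+\rho,\;\; w\cdot z+\Bigl\lfloor\frac{w\cdot\rho+e}{m}\Bigr\rfloor\Bigr).$$
This is an affine function of $z$. We list it for every candidate and every $\rho$.

The preceding argument gives $\mathrm{opt}(\mathbf I)\le\max_\varphi\mathrm{opt}(\mathbf I_\varphi)$, and the reverse inequality holds by the definition of $\mathbf I_\varphi$. This proves (1). Claim (2) holds because $\varphi$ is injective and its first coordinate depends only on $z_0$.

For (3), the coefficient of $z_i$ in a substituted constraint is $mr_i\pm pw_i$ (with $p=0$ if $y$ is absent), which has absolute value at most $3a^2$. The coefficient of a degree-two term receives at most $m^2a\le4a^3$ from $\eta'$, at most $2ma^2\le4a^3$ from $(u\cdot x)y$, and at most $2a^3$ from $cy^2$. Finally, the numbers in $\varphi$ are $\mathcal O(nB)$ in absolute value. Each number in $\mathbf I_\varphi$ is a sum of $\mathcal O(n^2)$ products of one number from $\mathbf I$ and at most two from $\varphi$. □

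**Example 4.** *Maximize $xy-y^2$ subject to $0\le y\le x\le b$, for a constant $b\ge0$. The candidates $y=0$ and $y=x$ give the objective $0$. The candidate $y=\lfloor(x+1)/2\rfloor$ gives the maps $(2z,z)$ and $(2z+1,z+1)$. They leave us to maximize $z^2$ for $0\le2z\le b$ and $z^2+z$ for $0\le2z\le b-1$, so the optimum is $\lfloor b^2/4\rfloor$.*

*Proof of Theorem 2.* Let the variables be $x_1,\dots,x_n$. Add a variable $x_0$ and the constraints $-x_0\le x_i\le x_0$ for $1\le i\le n$. The new instance is anchored and has the same $a$. It also has the same optimum, since every old solution extends to a new one by taking $x_0$ large.

Apply Lemma 3 recursively until one variable remains. Before each application, keep only the tightest constraint for each left-hand side. The solutions of a one-variable instance form an interval $J$ of integers. Its optimum is $-\infty$ if $J$ is empty, and $+\infty$ if the objective tends to $+\infty$ along an infinite end of $J$. Otherwise the optimum is attained at an endpoint, at an integer nearest to the vertex, or, for a constant objective, anywhere in $J$. By Lemma 3(1), the largest of these optima is $\mathrm{opt}(\mathbf I)$. If it is finite, the maps $\varphi$ carry an optimal solution back to $\mathbf I$.

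Since $4\cdot10a^3\le(4a)^3$, every instance $\mathbf I'$ in the recursion satisfies $a(\mathbf I')\le a^*:=(4a)^{3^n}$. It therefore keeps at most $(2a^*+1)^{n+1}$ constraints and makes $(2a^*)^{\mathcal O(n)}$ recursive calls. The depth is $n$, so there are $(2a)^{2^{\mathcal O(n)}}$ calls in total. By Lemma 3(3), all numbers have $2^{\mathcal O(n)}|\mathbf I|$ bits. □

## Bounded Coefficients

We now turn to the main theorem.

**Theorem 5** (Eiben et al. 2019)**.** *IQP is fixed-parameter tractable with respect to the combined parameters $\ell(\mathbf I)$, $\mathrm{td}(\mathbf I)$ and $|\mathrm{var}(\eta)|$.*

In view of Theorem 2, it suffices to reduce the number of variables. For a map $\pi\colon X\to X$ and a constraint $A$, let $\pi(A)$ be the constraint obtained by replacing each variable $x$ with $\pi(x)$ and collecting terms. We call $\pi$ a *folding* of $\mathcal F$ if $\pi(\mathcal F)\subseteq\mathcal F$. For a positive integer $\ell$, define
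$$g_\ell(s,0)=s,\qquad g_\ell(s,h)=N^2\,2^{(2\ell+1)^{N+1}}\quad\text{where }N=g_\ell(s+1,h-1).$$

**Lemma 6.** *Let $\mathcal F$ be a set of constraints over $X$ whose coefficients and right-hand sides lie in $[-\ell,\ell]$. Given $S\subseteq X$ and an elimination forest $T$ of $P(\mathcal F)-S$ of height at most $h$, one can compute in polynomial time a folding $\pi$ that fixes $S$ pointwise and satisfies $|\pi(X)|\le g_\ell(|S|,h)$.*

*Proof.* We use induction on $h$. If $T$ is empty, take the identity. Otherwise let $T_1,T_2,\dots$ be the trees of $T$, with roots $v_1,v_2,\dots$. Put $X_i=S\cup V(T_i)$, and let $\mathcal F_i$ consist of the constraints whose variables all lie in $X_i$. By Observation 1, the sets $\mathcal F_i$ cover $\mathcal F$. Applying the induction hypothesis to $\mathcal F_i$, $S\cup\{v_i\}$ and $T_i-v_i$ gives a folding $\pi_i\colon X_i\to X_i$ of $\mathcal F_i$ whose image $Y_i$ has size at most $N=g_\ell(|S|+1,h-1)$.

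Order each $Y_i$ by listing $S$ first, in one fixed order, and then the other variables arbitrarily. Each constraint in $\pi_i(\mathcal F_i)\subseteq\mathcal F$ is now a vector of $|Y_i|+1$ integers from $[-\ell,\ell]$. The *signature* of $i$ is the set of these vectors together with the number $|Y_i|$. There are at most $N\,2^{(2\ell+1)^{N+1}}$ signatures.

Let $i^*$ be the least index with the same signature as $i$, and let $\delta_i\colon Y_i\to Y_{i^*}$ be the order-preserving bijection. Define $\pi$ to be $\delta_i\circ\pi_i$ on $X_i$. This is consistent, because the sets $X_i$ meet only in $S$, which all these maps fix. The map $\pi$ is a folding since $\pi(\mathcal F_i)=\pi_{i^*}(\mathcal F_{i^*})\subseteq\mathcal F$. Its image is the union of one set $Y_{i^*}$ per signature, and so has size at most $g_\ell(|S|,h)$.

There is one recursive call for each vertex of $T$, and each call does polynomial work. □

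*Proof of Theorem 5.* Let $S=\mathrm{var}(\eta)$ and $\ell=\ell(\mathbf I)$. Observation 1 and Lemma 6 give, in polynomial time, a folding $\pi$ that fixes $S$ pointwise and whose image $Y$ has at most $g_\ell(|S|,2^{\mathrm{td}(\mathbf I)})$ variables. Consider the instance $\mathbf I'=(\pi(\mathcal F),\eta)$ over $Y$.

Every solution of $\mathbf I$ restricts to a solution of $\mathbf I'$, because $\pi(\mathcal F)\subseteq\mathcal F$. Conversely, if $\alpha$ is a solution of $\mathbf I'$, then $\alpha\circ\pi$ is a solution of $\mathbf I$, because $\alpha\circ\pi$ satisfies $A$ exactly when $\alpha$ satisfies $\pi(A)$. Neither operation changes the values on $S$, so both preserve $\eta$. It remains to solve $\mathbf I'$ by Theorem 2, where $a(\mathbf I')\le\ell$ and $|\mathbf I'|\le|\mathbf I|$. □

We do not claim a faster algorithm. As in the original proof, the dependence on the parameters is non-elementary, and depth-first search gives a taller tower of exponentials than an optimal elimination forest would.

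## Large Right-Hand Sides

This section is not needed for Theorem 5. It shows that $\ell(\mathbf I)$ can be replaced by $a(\mathbf I)$, so that right-hand sides are unrestricted, as they are in the ILP result of Koutecký, Levin, and Onn (2018).

**Theorem 7.** *IQP is fixed-parameter tractable with respect to the combined parameters $a(\mathbf I)$, $\mathrm{td}(\mathbf I)$ and $|\mathrm{var}(\eta)|$.*

The number of signatures is no longer bounded, so we project the variables outside $\mathrm{var}(\eta)$ away instead. We use Fourier–Motzkin elimination on residue classes, which goes back to Williams (1976). Residue classes play a related role for two-stage programs (Cslovjecsek et al. 2024; Eisenbrand and Rothvoss 2025). Our projections are unions of pieces whose right-hand sides stay close to one another, and this bounds the number of pieces.

**Definition 8.** *A $K$-description of $R\subseteq\mathbb Z^n$ consists of an integer matrix $W$ with distinct rows and entries in $[-K,K]$, an integer vector $b$, and a set $L$ of pairs $(\rho,\sigma)$, where $\rho\in\{0,\dots,K-1\}^n$ and $\sigma$ has entries in $\{0,\dots,K\}$, such that*
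$$R=\bigcup_{(\rho,\sigma)\in L}\{x\in\mathbb Z^n : x\equiv\rho \ (\mathrm{mod}\ K),\ \ Wx+\sigma\le b\}.$$
*The sets in this union are called cells.*

The sizes of $W$ and $L$ are bounded by a function of $n$ and $K$. Requiring distinct rows is no restriction. Two equal rows $i,j$ can be *merged* into one with right-hand side $b'=\min(b_i,b_j)$ and, in each cell, offset $\sigma'=b'-\min(b_i-\sigma_i,\,b_j-\sigma_j)\in[0,K]$.

**Lemma 9.** *The following tasks are fixed-parameter tractable with respect to $n$ and $K$.*

1. *Given $K$-descriptions of two subsets of $\mathbb Z^n$, compute a $K$-description of their intersection. Its right-hand sides are among the given ones.*
2. *Given a $K$-description of $R\subseteq\mathbb Z^{n+1}$, compute a $(3K\cdot K!)$-description of $\mathrm{proj}(R)=\{x:(x,y)\in R\text{ for some }y\in\mathbb Z\}$. Here $\|b\|_\infty$ grows by a factor of at most $2\cdot K!$.*

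*Proof.* For (1), stack the two systems, combine every two cells with the same $\rho$ (one from each description), and merge equal rows.

For (2), let $M=K!$ and $D=KM$. Multiply each row, with its entries of $b$ and $\sigma$, by an integer in $[1,M]$ so that the coefficient of $y$ becomes $0$ or $\pm M$. The entries of $W$ and $\sigma$ are now at most $D$ in absolute value. Consider a cell in which $y\equiv\tau\pmod K$. Then $t=My$ ranges over the integers congruent to $M\tau$ modulo $D$, and the rows containing $y$ become lower and upper bounds
$$w_i\cdot x+\sigma_i-b_i\le t\quad(i\in J^-),\qquad t\le b_j-\sigma_j-w_j\cdot x\quad(j\in J^+).$$
Split the cell according to the residue of $x$ modulo $3D$. Within one part, rounding the $i$-th lower bound up to the residue class of $t$ adds a constant $e_i\in[0,D)$. Hence a suitable $t$ exists exactly when
$$(w_i+w_j)\cdot x+(\sigma_i+\sigma_j+e_i)\le b_i+b_j\qquad\text{for all }i\in J^-,\ j\in J^+.$$
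This is also true when $J^-$ or $J^+$ is empty. These inequalities, the rows without $y$, and the residue of $x$ describe the projection of the part. The matrix and the right-hand sides are the same for all cells and parts. The matrix entries lie in $[-2D,2D]$ and the offsets in $[0,3D]$. Merging equal rows gives a $3D$-description. □

*Proof of Theorem 7.* Let $S=\mathrm{var}(\eta)$, and take the depth-first search forest of Observation 1, of height $h$. Join its trees under a dummy root $v_0$ of depth $0$. For a node $v$, let $X_v$ consist of $S$ and the variables on the path from $v_0$ to $v$, so that $|X_v|\le|S|+h$. Assign each constraint to its deepest variable outside $S$, or to $v_0$ if it has none. The constraints assigned to $v$ use only variables of $X_v$, and so define a set $Q_v\subseteq\mathbb Z^{X_v}$.

Let $R_v\subseteq\mathbb Z^{X_v}$ consist of the assignments that extend to the descendants of $v$ so as to satisfy all constraints assigned within the subtree of $v$. Constraints assigned within the subtrees of different children share only variables of $X_v$. Therefore
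$$R_v=Q_v\cap\bigcap_{v'\text{ child of }v}\mathrm{proj}(R_{v'}).$$
Put $K_h=a(\mathbf I)$ and $K_{i-1}=3K_i\cdot K_i!$. If $v$ has depth $i$, then $Q_v$ has a $K_i$-description that uses every $\rho$ and $\sigma=0$. Working upwards with $\mathcal O(|X|)$ applications of Lemma 9, we obtain a $K_i$-description of $R_v$ for every node $v$ of every depth $i$. The right-hand sides grow by a total factor of at most $\prod_{i=1}^h(2\cdot K_i!)$, so this takes fixed-parameter time.

The set $R_{v_0}$ consists of the restrictions to $S$ of the solutions of $\mathbf I$. For each of its cells, substitute $x=K_0z+\rho$ in the inequalities and in $\eta$. This gives an instance $\mathbf I'$ with $|S|$ variables and $a(\mathbf I')\le a(\mathbf I)K_0^2$, which we solve by Theorem 2. The largest of the resulting optima is $\mathrm{opt}(\mathbf I)$.

If this value is finite, we extend an optimal point of $R_{v_0}$ downwards. Given a point of $R_v$ and a child $v'$, each cell of $R_{v'}$ restricts the variable $v'$ to an interval and a residue class. We try all cells, and at least one supplies a value. □

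## Concluding Notes

Theorem 5 rests on two elementary facts. An instance with small coefficients and small treedepth has few distinct parts, and a rounded affine function is affine on suitable residue classes. Theorem 2 also supplies the black box used in the hybrid setting of Eiben et al. (2019, Theorem 13). Their other two algorithms are direct dynamic programs, which we have not revisited. We close with two questions:

1. The bound in Theorem 2 is doubly exponential in $n$, whereas Ari and Hildebrand (2026) achieve a factor of $(na)^{\mathcal O(n^2)}$. Can a substitution argument of similar length match this?
2. Does Theorem 7 remain true if the arity counts only the variables in degree-two terms, so that all other variables may occur linearly in $\eta$?

## References

Ari, C., and Hildebrand, R. 2026. Curvature batching for integer and mixed-integer quadratic programming. arXiv:2604.04851.

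Cooper, D. C. 1972. Theorem proving in arithmetic without multiplication. *Machine Intelligence* 7:91–99.

Cslovjecsek, J.; Koutecký, M.; Lassota, A.; Pilipczuk, M.; and Polak, A. 2024. Parameterized algorithms for block-structured integer programs with large entries. In *Proc. SODA 2024*. arXiv:2311.01890.

Del Pia, A. 2026. Two-stage mixed-integer quadratic programming in polynomial time. arXiv:2611.14837.

Eiben, E.; Ganian, R.; Knop, D.; and Ordyniak, S. 2019. Solving integer quadratic programming via explicit and structural restrictions. In *Proc. AAAI 2019*, 1477–1484.

Eisenbrand, F., and Rothvoss, T. 2025. A parameterized linear formulation of the integer hull. arXiv:2501.02347.

Ganian, R., and Ordyniak, S. 2018. The complexity landscape of decompositional parameters for ILP. *Artificial Intelligence* 257:61–71.

Herrmann, A. 2026. Integer quadratic programming is W[1]-hard parameterized by the number of variables. arXiv:2608.17818.

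Hitarth, S.; Mansutti, A.; and Shabadi, G. 2025. Optimization modulo integer linear-exponential programs. arXiv:2510.14550.

Koutecký, M.; Levin, A.; and Onn, S. 2018. A parameterized strongly polynomial algorithm for block structured integer programs. In *Proc. ICALP 2018*, 85:1–85:14.

Lokshtanov, D. 2015. Parameterized integer quadratic programming: Variables and coefficients. arXiv:1511.00310 (revised 2017).

Nešetřil, J., and Ossona de Mendez, P. 2012. *Sparsity: Graphs, Structures, and Algorithms*. Springer.

Weispfenning, V. 1997. Simulation and optimization by quantifier elimination. *J. Symbolic Comput.* 24(2):189–208.

Williams, H. P. 1976. Fourier–Motzkin elimination extension to integer programming problems. *J. Comb. Theory, Ser. A* 21(1):118–123.

Zemmer, K. 2017. *Integer Polynomial Optimization in Fixed Dimension*. Ph.D. Dissertation, ETH Zürich.
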